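# Enlarging a Subspace for ℓ₁-Minimization: Do the Losses Add or Multiply?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Garnaev–Gluskin theorem supplies subspaces of $\mathbb R^n$ of codimension $m$ on which $\|v\|_1^2\ge c\,\phi(m/n)\,n\,\|v\|_2^2$, where $\phi(t)=t/(1-\log t)$. These subspaces give the best order of recoverability by $\ell_1$-minimization. We ask what remains when the subspace must contain a prescribed one. If a subspace of codimension at least $m$ satisfies $\|v\|_1^2\ge s\|v\|_2^2$ with $s\le n$, then it lies in a subspace of codimension $m$ that satisfies the same inequality with $c\,\phi(m/n)\,s$ in place of $s$. Our main result is that this product, logarithm included, is optimal up to a constant depending on $\varepsilon$ whenever $m\le n/2$, $s\le cn$ and $\phi(m/n)s\ge n^{\varepsilon}$. We also show that a Garnaev–Gluskin subspace of optimal order need not lie in one of a given smaller codimension.

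## 1 Introduction

Take full-rank matrices $A\in\mathbb R^{p\times n}$ and $B\in\mathbb R^{q\times n}$ with $p+q=n$ and $AB^T=0$, and a sparse vector $h$. One tries to recover a message $\hat x$ from $b=A^T\hat x+h$ by solving

$$(O1):\qquad \min_{x\in\mathbb R^p}\|A^Tx-b\|_1, \tag{1}$$

or to recover $h$ from the measurements $Bh$ by solving

$$(U1):\qquad \min_{y\in\mathbb R^n}\{\|y\|_1: By=Bh\}. \tag{2}$$

Success depends only on the subspace $\mathbb A=\mathrm{range}(A^T)=\mathrm{null}(B)$. Following Zhang [17], we call $\mathbb A$ *$k$-balanced* if

$$\|v_S\|_1\le\tfrac12\|v\|_1\qquad\text{for all } v\in\mathbb A,\ |S|\le k, \tag{3}$$

and *strictly $k$-balanced* if the inequality is strict for $v\neq0$.

**Proposition 1 (Recoverability, see [17, Theorem 2]).** *The vectors $\hat x$ and $h$ are the unique solutions of (O1) and (U1), for every $h$ with at most $k$ nonzero entries, if and only if $\mathbb A$ is strictly $k$-balanced.*

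Define the *spread* of a subspace by

$$\kappa(\mathbb A)=\min_{0\ne v\in\mathbb A}\frac{\|v\|_1^2}{\|v\|_2^2},\qquad \kappa(\{0\})=n. \tag{4}$$

Since $\|v_S\|_1\le\sqrt{|S|}\,\|v\|_2$, the subspace is strictly $k$-balanced for $k<\kappa(\mathbb A)/4$. Zhang combined this observation with the subspaces of large spread found by Kashin [11] and by Garnaev and Gluskin [8], and obtained recoverability of the best possible order.

Those subspaces are chosen from scratch. Suppose instead that $\mathbb A$ is given, and call any subspace $\mathbb A'\supset\mathbb A$ an *enlargement* of it. In (O1), enlarging raises the rate of a code while keeping all its old codewords. In (U1), it replaces $B$ by $\Phi B$ with $\Phi\in\mathbb R^{m\times q}$, and so compresses measurements that have already been taken. Our question is: *how good can an enlargement of codimension $m$ be?*

Its spread cannot exceed $\kappa(\mathbb A)$, nor the best spread available in codimension $m$. One might hope to reach the smaller of these two numbers, up to a constant. The analogous statement for the minimum Hamming distance is true, with a generic $\Phi$. We show that for the spread the two losses multiply.

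### 1.1 Notations

For an index set $J$, the vector $v_J$ and the matrix $R_J$ consist of the entries of $v$ and the *rows* of $R$ indexed by $J$. We write $\|R\|$ for the operator norm and $\|R\|_F$ for the Frobenius norm. The orthogonal projection onto a subspace $\mathbb G$ is $P_{\mathbb G}$, and $\mathrm{dist}_1$ is distance in the $\ell_1$-norm.

A Gaussian vector or matrix has independent standard normal entries, and $g$ is always a Gaussian vector. The letters $c,C$ denote positive absolute constants, and $c_\varepsilon,C_\varepsilon$ depend only on $\varepsilon\in(0,1)$. Their values may change from one occurrence to the next.

## 2 An Enlargement Result

As in [17], put

$$\phi(t)=\frac{t}{1-\log t},\qquad t\in(0,1]. \tag{5}$$

This function is increasing, and $\phi(at)\le a(1+\log a)\phi(t)$ for $1\le a\le 1/t$. The Garnaev–Gluskin theorem gives a subspace $\mathbb A'$ of codimension $m$ with

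$$\kappa(\mathbb A')\ge c\,\phi(m/n)\,n. \tag{6}$$

Our first theorem is a relative version of (6).

**Theorem 1.** *There is an absolute constant $\alpha>0$ with the following property. Let $\mathbb A\subset\mathbb R^n$ have codimension $q$, and let $1\le m\le q$. Then $\mathbb A$ has an enlargement $\mathbb A'$ of codimension $m$ with*

$$\kappa(\mathbb A')\ge\alpha\,\frac nq\,\phi\Big(\frac mn\Big)\,\kappa(\mathbb A). \tag{7}$$

*If in addition*

$$\|v_S\|_1\le\gamma\|v\|_1\qquad\text{for all } v\in\mathbb A,\ |S|\le k, \tag{8}$$

*then the same $\mathbb A'$ is strictly $k$-balanced whenever*

$$k+\gamma^2q<\alpha\,\phi(m/n)\,n. \tag{9}$$

For $\mathbb A=\{0\}$ and $\gamma=0$, inequality (7) is (6), and (9) is the general bound in [17, Theorem 1]. The main result of this note is the converse.

**Theorem 2.** *Let $1\le q\le n/2$ and $1\le s\le c\,\phi(q/n)\,n$. There is a subspace $\mathbb A\subset\mathbb R^n$ of codimension $q$ with $\kappa(\mathbb A)\ge s$ such that the following holds for all $m,k\ge1$. If $\mathbb A$ has a $k$-balanced enlargement of codimension $m$, then*

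$$k\le C\,\frac mq\,s. \tag{10}$$

*If moreover $k\ge q^{\varepsilon}$, then*

$$k\le C_\varepsilon\,\phi\Big(\frac mq\Big)\,s. \tag{11}$$

Every subspace $\mathbb A'$ is $\lfloor\kappa(\mathbb A')/4\rfloor$-balanced. Hence all enlargements of codimension $m$ of this $\mathbb A$ satisfy

$$\kappa(\mathbb A')\le 8\max\{q^\varepsilon,\ C_\varepsilon\,\phi(m/q)\,s\}. \tag{12}$$

Taking $q=\lfloor n/2\rfloor$ in (12) and comparing with (7) answers our question.

**Corollary 1.** *Let $m\le n/2$, $s\le cn$ and $\phi(m/n)s\ge n^\varepsilon$. Then*

$$\alpha\,\phi(m/n)\,s\ \le\ \inf_{\mathbb A}\ \sup_{\mathbb A'\supset\mathbb A}\ \kappa(\mathbb A')\ \le\ C_\varepsilon\,\phi(m/n)\,s,$$

*where $\mathbb A$ ranges over subspaces of codimension at least $m$ and spread at least $s$, and $\mathbb A'$ has codimension $m$.*

In terms of the distortion $\sqrt{n/\kappa}$, the best enlargement in the worst case has the distortion of $\mathbb A$ *times* the Garnaev–Gluskin distortion.

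The bounds (7) and (12) also agree for smaller $q$, provided that $m\le q^2/n$ and $\phi(m/q)s\ge q^\varepsilon$. For example, take $q=\lfloor n^{2/3}\rfloor$ and $m=\lfloor n^{1/3}\rfloor$. Theorem 2 gives a subspace whose spread has the optimal order $q/\log n$. Its best enlargement of codimension $m$ has spread of order $m/\log^2n$, whereas (6) gives $m/\log n$. The logarithm in (11) is essential here, since (10) would detect no loss.

The closest earlier work concerns compressed sensing with a dictionary $B$. Rauhut, Schnass and Vandergheynst [16] showed that a random $\Phi$ with $O(k\log(n/k))$ rows preserves a restricted isometry property of order $k$. A balanced subspace, however, need not be the null space of a restricted isometry [2]. Casazza, Chen and Lynch [4] assumed only strict balancedness, and their bound on $m$ carries a factor depending on the matrix $B$. März, Boyer, Kahn and Weiss [14] expressed the sampling rate of a random $\Phi$ as a conic mean width.

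Theorem 1 uses the same kind of tools as these papers, together with a normalization that makes the bound depend on the subspace alone. Theorem 2 concerns *every* $\Phi$. The only published bound of that kind known to us is the one that ignores $\mathbb A$, namely $k\le C\max\{1,\phi(m/n)n\}$ [12].

We will need the following known extension of (6). Estimates of this type go back to Carl and Pajor [3].

**Lemma 1.** *Let $1\le m\le q\le n$, let the columns of $B\in\mathbb R^{q\times n}$ have Euclidean norm at most one, and let $\Phi\in\mathbb R^{m\times q}$ be Gaussian. With $\beta=30$ and probability at least $1-e^{-m/36}$,*

$$\|Bv\|_2\le r\|v\|_1\quad\text{for all } v\in\mathrm{null}(\Phi B),\qquad r:=\beta\sqrt{\frac{\log(en/m)}m}. \tag{13}$$

*Proof.* Let $T=\{Bv:\|v\|_1\le1,\ \|Bv\|_2=r\}$. By scaling, it suffices that $\Phi$ has no zero on $T$, and we may assume $T\ne\emptyset$. By [1, Proposition 1],

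$$\mathbf E\max_{x\in T}g^Tx\le4\sqrt{\log(8enr^2)}\le4\sqrt{11\log(en/m)}\le\tfrac23\,r\sqrt{m/2}.$$

Gordon's inequality [9] gives $\mathbf E\min_T\|\Phi x\|_2\ge r\sqrt{m/2}-\mathbf E\max_Tg^Tx\ge\frac13r\sqrt{m/2}$. The minimum is an $r$-Lipschitz function of $\Phi$, so Gaussian concentration finishes the proof. □

## 3 The Proofs

### 3.1 Proof of Theorem 1

Write $\mathbb A=\mathrm{null}(B)$ with $B=[b_1\cdots b_n]\in\mathbb R^{q\times n}$. After multiplying $B$ on the left by an invertible matrix, the ellipsoid of least volume containing the points $\pm b_i$ is the unit ball. John's theorem [10] gives weights $\lambda_i\ge0$, vanishing unless $\|b_i\|_2=1$, with $\sum_i\lambda_ib_ib_i^T=I$. In particular $\lambda_i\le1$ and $\sum_i\lambda_i=q$. Take $\Phi$ of rank $m$ satisfying (13), and set $\mathbb A'=\mathrm{null}(\Phi B)$.

Suppose that $x\in\mathbb R^n$ satisfies $|x^Tv|\le\gamma\|v\|_1$ on $\mathbb A$. By the Hahn–Banach theorem, $x=B^T\xi+y$ with $\|y\|_\infty\le\gamma$. Then

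$$\|\xi\|_2=\Big(\sum_i\lambda_i(x_i-y_i)^2\Big)^{1/2}\le\|x\|_2+\gamma\sqrt q .$$

Since $r\sqrt q\ge1$, every $v\in\mathbb A'$ satisfies

$$|x^Tv|\le\|\xi\|_2\|Bv\|_2+\gamma\|v\|_1\le r\big(\|x\|_2+2\gamma\sqrt q\big)\|v\|_1. \tag{14}$$

Put $\alpha=1/(20\beta^2)$, and note that $r^2=\beta^2/(\phi(m/n)n)$.

First let $x$ range over unit vectors, with $\gamma=\kappa(\mathbb A)^{-1/2}$. We have $\kappa(\mathbb A)\le2q$, because a nonzero $\mathbb A$ contains a nonzero vector with at most $q+1$ nonzero entries. So (14) gives $\|v\|_2\le4r\sqrt{q/\kappa(\mathbb A)}\,\|v\|_1$, which implies (7).

Next assume (8), and let $x$ range over sign vectors supported on a set $S$ with $|S|\le k$. Then (14) gives $\|v_S\|_1\le r\sqrt{5(k+\gamma^2q)}\,\|v\|_1$. Under (9), the coefficient is less than $1/2$. □

### 3.2 Three Lemmas

To prove Theorem 2 we must find an unbalanced vector in every enlargement of small codimension. The key step shortens a typical vector, in the $\ell_1$-norm, by a factor $\sqrt{\log(eN/m)}$ without changing its projection onto a given $m$-dimensional subspace $\mathbb G\subset\mathbb R^N$.

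For some $\mathbb G$ this is impossible. If $\mathbb G$ consists of the vectors that are constant on each of $m$ blocks of coordinates, then $\mathrm{dist}_1(z,\mathbb G^\perp)=\|z\|_1$ for all $z\in\mathbb G$. We first treat Gaussian vectors that have no clusters of strongly correlated coordinates. We then show that, inside a random subspace, such clusters can always be removed.

**Lemma 2.** *Let $1\le j,m\le N$ and $l\ge2$ be integers with $j^l\ge N^2$. Let $R\in\mathbb R^{N\times k}$ satisfy $\|R_J\|\le\eta$ whenever $|J|=j$. Then every subspace $\mathbb G\subset\mathbb R^N$ of dimension at most $m$ satisfies*

$$\mathbf E\,\mathrm{dist}_1(Rg,\mathbb G^\perp)\le\frac{4\,l\,N\eta}{\sqrt{\log(eN/m)}}. \tag{15}$$

The use of Bernstein's inequality below is borrowed from Pisier's estimate of the $K$-convexity constant [15, Chapter 2]. A related test of bounded functions against their linear part appears in [6].

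*Proof.* We may assume $\eta=1$, so the rows $r_t$ of $R$ have norm at most one. Let $g'$ be Gaussian and independent of $g$, and put

$$\xi_t=r_t^Tg+(1-\|r_t\|_2^2)^{1/2}g'_t,\qquad 1\le t\le N.$$

By Jensen's inequality it suffices to bound $\mathbf E\,\mathrm{dist}_1(\xi,\mathbb G^\perp)$. The $\xi_t$ are standard normal, with correlations $\rho_{tt'}=r_t^Tr_{t'}$ for $t\ne t'$.

Fix $t$, and let $J$ index the $j$ largest of the numbers $|r_t^Tr_{t'}|$. Their squares sum to $\|R_Jr_t\|_2^2\le1$, so each remaining number is at most $j^{-1/2}$. Counting the diagonal term separately, we get

$$\sum_{t'}|\rho_{tt'}|^l\le1+1+Nj^{-l/2}\le3. \tag{16}$$

Put $\tau=\sqrt{\log(eN/m)}$. Bernstein's inequality says that $|f'(0)|\le(l/\tau)\max_{[-\tau,\tau]}|f|$ for polynomials $f$ of degree less than $l$. Hence there is a signed measure $\nu$ on $[-\tau,\tau]$, of total variation at most $l/\tau$, with $\int f\,d\nu=f'(0)$ for all such $f$. Define

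$$\chi(y)=\int e^{uy-u^2/2}\,d\nu(u)=\sum_{a\ge0}\Big(\int u^a\,d\nu(u)\Big)\frac{\mathrm{He}_a(y)}{a!},$$

where $\mathrm{He}_a$ are the Hermite polynomials. Thus $\chi(y)=y+\psi(y)$, where $\psi$ involves only Hermite polynomials of degree at least $l$.

The variable $e^{u\xi_t-u^2/2}$ has mean $1$ and second moment $e^{u^2}$. Therefore

$$\mathbf E|\chi(\xi_t)|\le l/\tau,\qquad \mathbf E\,\psi(\xi_t)^2\le\mathbf E\,\chi(\xi_t)^2\le(l/\tau)^2e^{\tau^2}.$$

Apply $\chi$ and $\psi$ to vectors entrywise, and let $K=\mathbf E\,\psi(\xi)\psi(\xi)^T$. The identity $\mathbf E\,\mathrm{He}_a(\xi_t)\mathrm{He}_b(\xi_{t'})=\delta_{ab}\,a!\,\rho_{tt'}^a$ gives $|K_{tt'}|\le|\rho_{tt'}|^l(l/\tau)^2e^{\tau^2}$. By (16), $\|K\|\le3(l/\tau)^2e^{\tau^2}$, and so

$$\mathbf E\|P_{\mathbb G}\psi(\xi)\|_2^2\le m\|K\|\le3eN(l/\tau)^2 .$$

Finally, $\xi$ differs from $\chi(\xi)-P_{\mathbb G}\psi(\xi)$ by an element of $\mathbb G^\perp$. The expected $\ell_1$-norm of the latter vector is at most $(1+\sqrt{3e})Nl/\tau\le4Nl/\tau$. □

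From now on $N=200d$. For $1\le j\le N$, choose a $\frac12$-net of size at most $5^j$ in the unit sphere of each $j$-dimensional coordinate subspace of $\mathbb R^N$. Let $\mathcal N_j$ be the union of these nets, so that $|\mathcal N_j|\le(5N)^j$.

**Lemma 3.** *Let $\Gamma\in\mathbb R^{N\times2d}$ be Gaussian and $\mathbb V=\mathrm{range}(\Gamma)$. With probability tending to one as $d\to\infty$, the following holds. For every $j$, every subspace $\mathbb L$ spanned by at most $2d$ elements of $\mathcal N_j$, and every matrix $H$ with columns in $\mathbb V$,*

$$\|P_{\mathbb L}H\|_F\le\tfrac12\|H\|_F+2\sqrt{j\log N}\,\|H\|. \tag{17}$$

*Proof.* We use the standard bounds on the extreme singular values of Gaussian matrices [5, Theorem II.13]. For fixed $j$ and $\mathbb L$ they give $\mathbf E\|P_{\mathbb L}\Gamma\|\le2\sqrt{2d}=\sqrt N/5$.

Let $F(\Gamma)$ be the Frobenius distance from $P_{\mathbb L}\Gamma$ to the set of matrices of operator norm at most $2\sqrt N/5$. This function is $1$-Lipschitz, and by Markov's inequality it vanishes with probability at least $1/2$. By Gaussian concentration, $F(\Gamma)>\sqrt{jN\log N}$ has probability at most $N^{-jN/2}$.

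There are at most $(|\mathcal N_j|+1)^{2d}\le N^{jN/50}$ choices of $\mathbb L$. So with probability tending to one, for all $j$ and $\mathbb L$ we can write

$$P_{\mathbb L}\Gamma=X_1+X_2,\qquad\|X_1\|\le\tfrac25\sqrt N,\qquad\|X_2\|_F\le\sqrt{jN\log N}.$$

Also, with probability at least $1-e^{-N/200}$, the least singular value of $\Gamma$ is at least $\frac45\sqrt N$. Writing $H=\Gamma Y$, we obtain

$$\|P_{\mathbb L}H\|_F\le\|X_1\|\,\|Y\|_F+\|X_2\|_F\,\|Y\|\le\tfrac12\|H\|_F+\tfrac54\sqrt{j\log N}\,\|H\|.\qquad\square$$

The next lemma holds for *all* subspaces $\mathbb G$ of $\mathbb V$, which is what allows us to handle every enlargement. Its greedy step is an energy argument as in Frieze and Kannan [7]. Its outer iteration is modeled on that of Lyubarskii and Vershynin [13].

**Lemma 4.** *Let $\mathbb V$ have the property in Lemma 3, and let $\mathbb G\subset\mathbb V$ have dimension at most $m$, where $1\le m\le N$. Let $H\in\mathbb R^{N\times k}$ have columns in $\mathbb V$, with $\|H\|\le1$ and $N^\varepsilon\le k\le N$. Then*

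$$\mathbf E\,\mathrm{dist}_1(Hg,\mathbb G^\perp)\le C_\varepsilon\sqrt{\frac{Nk}{\log(eN/m)}}. \tag{18}$$

*Proof.* Put $j=\lceil\sqrt k\,\rceil$ and $l=\lceil4/\varepsilon\rceil$, so that $j^l\ge N^2$. Starting from $H_0=H$, we construct matrices $H_i$ with columns in $\mathbb V$ and $\|H_i\|\le1$. We stop at the first index $i_*$ with $\|H_{i_*}\|_F<8\sqrt{j\log N}$.

Suppose that we have not stopped at $H_i$. Start with $\mathbb L=\{0\}$. As long as some $\zeta\in\mathcal N_j$ satisfies

$$\|\zeta^T(I-P_{\mathbb L})H_i\|_2^2>\frac{\|H_i\|_F^2}{2d},$$

replace $\mathbb L$ by the span of $\mathbb L$ and $\zeta$. Since $\|(I-P_{\mathbb L})\zeta\|_2\le1$, each replacement lowers $\|(I-P_{\mathbb L})H_i\|_F^2$ by more than $\|H_i\|_F^2/(2d)$. Hence there are fewer than $2d$ replacements. With the final $\mathbb L$, set

$$R_i=(I-P_{\mathbb L})H_i,\qquad H_{i+1}=P_{\mathbb V}P_{\mathbb L}H_i .$$

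These matrices have three properties.

1. By the choice of the nets, $\|(R_i)_J\|\le2\|H_i\|_F/\sqrt{2d}=20\|H_i\|_F/\sqrt N$ whenever $|J|=j$.
2. We have $\|H_{i+1}\|\le1$. By (17) and the stopping rule, $\|H_{i+1}\|_F\le\frac34\|H_i\|_F$.
3. The columns of $H_i-R_i-H_{i+1}=(I-P_{\mathbb V})P_{\mathbb L}H_i$ lie in $\mathbb V^\perp\subset\mathbb G^\perp$.

By the second property the construction stops, and $\sum_i\|H_i\|_F\le4\sqrt k$. By the third, $Hg$ equals $\sum_{i<i_*}R_ig+H_{i_*}g$ modulo $\mathbb G^\perp$. Apply Lemma 2 to each $R_i$, and use $\mathbf E\|H_{i_*}g\|_1\le\sqrt N\|H_{i_*}\|_F$. This gives

$$\mathbf E\,\mathrm{dist}_1(Hg,\mathbb G^\perp)\le320\,l\sqrt{\frac{Nk}{\log(eN/m)}}+8\sqrt{Nj\log N}.$$

Since $k\ge N^\varepsilon$, we have $j\log^2(eN)\le C_\varepsilon k$, and (18) follows. □

### 3.3 Proof of Theorem 2

A subspace of codimension $q<n$ contains a nonzero vector with at most $q+1$ nonzero entries, so only $k\le q$ can occur. For bounded $q$, both conclusions therefore hold with large constants, and Lemma 1 with $B=I$ supplies $\mathbb A$. Assume now that $q$ is large. Put $d=\lfloor q/400\rfloor$ and $N=200d$, so that $q/4\le N\le q/2$.

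*The subspace.* Let $\Gamma$ and $\mathbb V$ be as in Lemma 3, and let $\mathbb V_0$ be the span of the first $d$ columns of $\Gamma$. By Lemma 3 and Lemma 1 with $B=I$, we can fix $\Gamma$ of full rank so that (17) holds and

$$\|z\|_2\le\frac{3\beta}{\sqrt d}\|z\|_1\qquad\text{for all }z\in\mathbb V_0^\perp. \tag{19}$$

Let the columns of $U\in\mathbb R^{N\times d}$ be an orthonormal basis of $\mathbb V\cap\mathbb V_0^\perp$. Put $\mu=\sqrt{d/s}/(5\beta)$. Since $s\le cq$, we have $\mu\ge1$ if $c$ is small. Define

$$\mathbb A_0=\{(-\mu U^Tz,\ z):z\in\mathbb V_0^\perp\}\subset\mathbb R^{d}\times\mathbb R^N .$$

This is a rectangular relative of the example $A=[U\ I]$ in [17], with one block magnified. It has codimension $2d$. By (19), its elements satisfy

$$\|v\|_2\le\sqrt2\,\mu\|z\|_2\le\|z\|_1/\sqrt s\le\|v\|_1/\sqrt s .$$

On the remaining $n-d-N$ coordinates, Lemma 1 gives a subspace $\mathbb A_1$ of codimension $q-2d\ge q/2$ with

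$$\kappa(\mathbb A_1)\ge\phi(q/n)\,n/(4\beta^2)\ge s .$$

Then $\mathbb A=\mathbb A_0\times\mathbb A_1$ has codimension $q$ and spread at least $s$.

*What an enlargement must satisfy.* Let $\mathbb A'\supset\mathbb A$ be $k$-balanced and of codimension $m$. Split each $w\in(\mathbb A')^\perp$ into blocks $(w^1,w^2,w^3)$ of lengths $d$, $N$ and $n-d-N$. Orthogonality to $\mathbb A_0$ means that $w^2-\mu Uw^1\in\mathbb V_0$. Hence

$$w^2\in\mathbb V,\qquad U^Tw^2=\mu w^1 .$$

The blocks $w^2$ thus form a subspace $\mathbb G\subset\mathbb V$ of dimension at most $m':=\min\{m,2d\}$.

Let $x\in\mathbb R^d$ and $z\in Ux+\mathbb G^\perp$. The inner product of $(\mu x,-z,0)$ with any $w$ as above is $(w^2)^T(Ux-z)=0$, so this vector lies in $\mathbb A'$. If $x$ has at most $k$ nonzero entries, balancedness gives $\mu\|x\|_1\le\|z\|_1$. For all such $x$, therefore,

$$\mu\|x\|_1\le\mathrm{dist}_1(P_{\mathbb G}Ux,\ \mathbb G^\perp). \tag{20}$$

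*A random sparse vector.* Put $k_0=\min\{k,d\}$ and $k_1=\lceil k_0/2\rceil$. Since $k\le q\le800d$, we have $k_1\ge k/1600$.

We have $\|P_{\mathbb G}U\|_F^2\le m'$. So the $k_0$ shortest columns of $P_{\mathbb G}U$ form a matrix of squared Frobenius norm at most $k_0m'/d$. At most $k_0/2$ of its singular values exceed $\sqrt{2m'/d}$. Consequently there is $Q\in\mathbb R^{d\times k_1}$, with orthonormal columns and at most $k_0$ nonzero rows, such that

$$H:=\sqrt{d/(2m')}\;P_{\mathbb G}UQ\qquad\text{satisfies}\qquad\|H\|\le1 .$$

The rows of $Q$ have norm at most one, and their squared norms sum to $k_1$. Hence $\mathbf E\|Qg\|_1\ge\sqrt{2/\pi}\,k_1$.

Take $x=Qg$ in (20) and average. With $D=\mathbf E\,\mathrm{dist}_1(Hg,\mathbb G^\perp)$, we get $\mu\sqrt{2/\pi}\,k_1\le\sqrt{2m'/d}\;D$. Squaring and inserting the value of $\mu$ gives

$$k_1\le C\,s\,\frac{m'}N\cdot\frac{D^2}{Nk_1}. \tag{21}$$

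The trivial bound $D\le\mathbf E\|Hg\|_1\le\sqrt{Nk_1}$ now yields (10).

Finally let $k\ge q^\varepsilon$. As before, we may assume that $q$ is large in terms of $\varepsilon$, so that $k_1\ge N^{\varepsilon/2}$. Lemma 4 and (21) give $k_1\le C_\varepsilon\,s\,\phi(m'/N)$. Since $N\ge q/4$ and $m'\le m$, this proves (11). □

## 4 Enlargement in Different Spaces

Recoverability can be read in three spaces [17], and so can our results.

**Definition 1.** A subspace of $\mathbb R^n$ is *strictly $k$-thick* if every choice of signs on $k$ coordinates extends to a vector of the subspace whose other entries lie in $(-1,1)$. The polytope $P_c(B)=\mathrm{conv}\{\pm b_1,\dots,\pm b_n\}$ is *$k$-neighborly* if any $k$ of its vertices, no two of them opposite, span a face.

The enlargements of $\mathrm{null}(B)$ of codimension $m$ are the spaces $\mathrm{null}(\Phi B)$, with $\Phi\in\mathbb R^{m\times q}$ of rank $m$. By [17, Theorem 2], the three requirements in Table 1 are equivalent.

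Table 1: One Operation Seen in Three Spaces

| Space | Operation | Requirement on the result |
|---|---|---|
| $\mathrm{range}(A^T)$ | append $q-m$ rows to $A$ | strictly $k$-balanced |
| $\mathrm{range}(B^T)$ | pass to an $m$-dimensional subspace | strictly $k$-thick |
| $\mathrm{range}(B)$ | map $P_c(B)$ linearly into $\mathbb R^m$ | $k$-neighborly, with $2n$ vertices |

Let $m^*(n,k,\gamma)$ be the least integer with the following property: every full-rank $B$ with $n$ columns whose null space satisfies (8) admits a $\Phi$ with at most $m^*$ rows that meets these requirements.

**Theorem 3.** *If $k\ge n^\varepsilon$ and $C\sqrt{k/n}\le\gamma<1/2$, then*

$$c_\varepsilon\,\gamma^2\log(1/\gamma)\,n\ \le\ m^*(n,k,\gamma)\ \le\ C\,\gamma^2\log(1/\gamma)\,n. \tag{22}$$

*Proof.* We use the elementary bounds $\frac12y\log(e/y)\le\phi^{-1}(y)\le y\log(e/y)$ for $0<y\le1$.

For the upper bound put $y=3\gamma^2/\alpha$. If $y\ge1$, take $\Phi=I$, which is allowed because $\gamma<1/2$. Otherwise put $m=\lceil\phi^{-1}(y)n\rceil$, and again take $\Phi=I$ if $q\le m$. In the remaining case $k+\gamma^2q\le2\gamma^2n<\alpha\phi(m/n)n$, and Theorem 1 applies.

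For the lower bound use Theorem 2 with $q=\lfloor n/2\rfloor$ and $s=k/\gamma^2$. The resulting subspace satisfies (8), and (11) forces $\phi(m/q)\ge\gamma^2/C_\varepsilon$. □

For example, take $k=\lceil\sqrt n\,\rceil$ and a fixed $\gamma$, however small. Measurements chosen from scratch need only $O(\sqrt n\log n)$ rows. Yet some matrices satisfying (8) cannot be compressed below a constant multiple of $n$ rows. In particular, no preconditioning of $B$ and no design of $\Phi$ can replace the matrix-dependent factor in [4] by a function of $\gamma$ alone.

Thickness also shows that (11) needs some lower bound on $k$. Suppose that $\kappa(\mathbb A)>4a$ for an integer $a\le\sqrt n$, so that $\mathbb A^\perp$ is strictly $a$-thick. Place the coordinates in an array with $a$ rows and $\lceil n/a\rceil$ columns. For each column and each wrapped diagonal, choose a vector of $\mathbb A^\perp$ that equals $1$ there and has modulus less than $1$ elsewhere.

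A column and a diagonal share at most one coordinate. The average of their two vectors equals $1$ at that coordinate and has modulus less than $1$ at all others. The chosen vectors therefore span a strictly $1$-thick subspace of dimension at most $2\lceil n/a\rceil$. Thus for $k=1$, $q=\lfloor n/2\rfloor$ and large $s\le\sqrt n$, the bound (10) has the right order and (11) fails.

## 5 Concluding Remarks

The function $\phi$, which measures the best subspace of a given codimension, also measures the fraction of its spread that a prescribed subspace can be guaranteed to keep when it is enlarged.

Two ranges remain open, each within a logarithmic factor. One is $1<k<q^\varepsilon$, where the logarithm in (11) must appear at some point. The other is $q\ll n$ with $m$ close to $q$, where (7) contains $\log(en/m)$ and (12) contains only $\log(eq/m)$. Our examples are also random, and we do not know an explicit subspace with the property in Lemma 4.
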